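# Exact versus Relaxed Stepwise Fairness Constraints in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential decision systems may be required to treat groups equally at every time step. Learning algorithms enforce this only up to a tolerance $\varepsilon$, yet they are compared with the best exactly fair policy. We ask how much reward the tolerance is worth when qualifications are hidden and policies are memoryless. The answer depends on the Dobrushin coefficient $\tau$ of the dynamics. For demographic parity, the worst-case gain per step is of order $\varepsilon$ if $\tau<1/2$, is of order $\sqrt\varepsilon$ if $\tau=1/2$, and does not vanish with $\varepsilon$ if $\tau>1/2$. For equalized opportunity, it does not vanish for any $\tau>0$. In the non-vanishing cases, the long-run exactly fair value cannot be approximated by any algorithm, even for fixed, strictly positive transition kernels. In contrast, one stored random bit per individual converts approximate into exact fairness at a cost linear in $\varepsilon$.

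## 1 Introduction

Decisions about loans, admissions and jobs change the people who receive them, and so change the next round of decisions [9, 14]. Deng, Sun, Wu, Zhang and Parkes [4] model this as reinforcement learning (RL) with *stepwise fairness constraints*. The decision maker sees an individual's current feature, does not see their qualification, and must satisfy demographic parity (DP) or equalized opportunity (EqOpt) at each of $H$ steps.

Their framework contains two optimization problems. The ideal problem imposes exact parity and defines the benchmark. The practical problem allows a tolerance that shrinks with the number of episodes. For a known model and a fixed horizon, compactness shows that the relaxed value tends to the ideal value. It does not say how small the tolerance must be. Since [4] assumes strictly positive kernels, individuals forget their past geometrically fast, and one might expect an answer that does not depend on $H$.

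We show that this expectation is false, and determine when it holds. Closing a small parity gap requires changing some decisions. The changed decisions move the population, which can open a larger gap at the next step. When qualifications are hidden, *every* way of restoring parity may have this effect. Our contributions are as follows.

1. For DP, we determine the worst-case value of a tolerance, up to universal constants, for every tolerance and every Dobrushin coefficient $\tau$. There is a phase transition at $\tau=1/2$. For EqOpt, no $\tau>0$ is small enough.

2. The same boundary governs computability. For DP with $\tau\le1/2$, the long-run exactly fair value is computable. In all remaining cases, approximating it is undecidable, and estimating the horizon-$H$ value can require $e^{\Omega(H)}$ trajectories.

3. A small, persistent lottery cohort repairs any approximately fair policy at a linear cost, for both notions and every horizon.

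### 1.1 Related work

Liu et al. [9] study the one-step impact of fair decisions. Zhang et al. [14] analyze the equilibria of myopic fair policies with hidden qualifications. Wen et al. [12] impose parity on discounted totals, which gives a linear program for finite, fully observed models. Deng et al. [4] prove reward regret and stepwise violation of order $k^{-1/3}$ in episode $k$, up to logarithms. Their regret bound is one-sided, and our results do not contradict it. We ask how far the relaxed optimum can lie *above* the benchmark.

A prescribed acceptance rate resembles the per-step budget of a restless bandit. Zhang and Frazier [13] bound the effect of rounding such budgets in the fully observed case. The closest mathematical precedent is Butkovsky's sharp ergodicity criterion for nonlinear Markov chains [1], which includes a polynomial rate at criticality. Our Lemma 4.1 is a controlled analogue of his contraction inequality and uses the same common-mass argument. His counterexamples prescribe the nonlinear dynamics. Ours have ordinary Markov kernels and must defeat all fair policies.

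Madani et al. [10] prove that long-run values of unobservable Markov decision processes cannot be approximated in general. Chatterjee et al. [2] show that approximation becomes decidable under ergodicity, in particular for positive kernels, although exact comparison remains undecidable. See [3] for related results on games. Rote [11] proves undecidability of exact comparison for fixed positive automata whose only input is the initial distribution. We borrow the classical matrix encodings surveyed there. With positive kernels, these encodings give only exponentially small margins. We show that stepwise parity amplifies such a margin into a constant loss per step.

## 2 Preliminaries

We write $[H]=\{1,\dots,H\}$, $t_+=\max\{t,0\}$, and $\mathrm{TV}$ for half the $\ell_1$ distance.

### 2.1 Sequential setting

We follow [4]. There are two groups $\vartheta\in\{\alpha,\beta\}$ with proportions $p_\vartheta$. A state $s=(x,y)$ consists of a feature $x$ in a finite set $\mathcal X$ and a hidden qualification $y\in\{0,1\}$. Decisions are $a\in\{0,1\}$. An *environment* gives each group an initial law $\mu_1^\vartheta$, a time-invariant kernel $p^\vartheta(\cdot|s,a)$, and a mean reward $r^\vartheta(s,a)\in[0,1]$.

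A policy accepts with probability $\pi_h^\vartheta(x)$ at step $h$. Policies are thus randomized and time-dependent, but memoryless. The reward at step $h$ is $\mathcal R_h=\sum_\vartheta p_\vartheta\,\mathbb E[r^\vartheta(s_h^\vartheta,a_h^\vartheta)]$.

An environment is *positive* if all initial and transition probabilities are positive. Its *Dobrushin coefficient* is
$$\max_{\vartheta,s,a,s',a'}\mathrm{TV}\big(p^\vartheta(\cdot|s,a),\,p^\vartheta(\cdot|s',a')\big).$$
Positivity makes this coefficient less than one. Positive kernels are Assumption 4.1(a) of [4]. We do not impose part (b) of that assumption, which requires the optimal policy to randomize at every feature.

### 2.2 Fair policies

The *rate* of group $\vartheta$ at step $h$ is
$$q_h^\vartheta=\mathbb P(a_h^\vartheta=1)\ \text{ for DP},\qquad q_h^\vartheta=\mathbb P(a_h^\vartheta=1\mid y_h^\vartheta=1)\ \text{ for EqOpt}.$$
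A policy is *$\varepsilon$-fair* if $|q_h^\alpha-q_h^\beta|\le\varepsilon$ for all $h\in[H]$, and *exactly fair* if it is $0$-fair. Accepting everyone is always exactly fair. Let
$$v_H(\varepsilon)=\max\Big\{\frac1H\sum_{h=1}^H\mathcal R_h:\ \pi\text{ is }\varepsilon\text{-fair}\Big\}.$$

### 2.3 The value of a tolerance

For $\text{type}\in\{\mathit{DP},\mathit{EqOpt}\}$, define
$$W^{\text{type}}(\tau,\varepsilon)=\sup\big(v_H(\varepsilon)-v_H(0)\big).$$
The supremum is over all horizons and all positive environments with Dobrushin coefficient at most $\tau$.

## 3 Repair Algorithms

Our positive results convert an $\varepsilon$-fair policy $\pi$ into an exactly fair one. Both procedures use the true model.

**Rate tracking for DP.** Fix one group and target rates $q_h^*\in[0,1]$. Build $\tilde\pi$ forward in time, and let $\tilde\mu_h$ be its state law. At step $h$, compute $\hat q_h=\sum_{x,y}\tilde\mu_h(x,y)\pi_h(x)$ and set
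$$\tilde\pi_h=\begin{cases}\frac{q_h^*}{\hat q_h}\,\pi_h,&\hat q_h>q_h^*,\\[2pt] 1-\frac{1-q_h^*}{1-\hat q_h}(1-\pi_h),&\hat q_h<q_h^*,\\[2pt] \pi_h,&\hat q_h=q_h^*.\end{cases}$$
The new acceptance rate is exactly $q_h^*$. Using the targets $q_h^*=q_h^\alpha$ in both groups gives an exactly fair memoryless policy.

**Lottery cohort for DP and EqOpt.** For DP, let $q_{\min}=1$. For EqOpt, let $q_{\min}$ be the smallest probability of $y=1$ under any initial law or any $p^\vartheta(\cdot|s,a)$. Before the first step, place each individual in a cohort independently with probability $\varepsilon/q_{\min}$, and store this bit. Individuals outside the cohort follow $\pi$. Members are accepted with a probability $l_h^\vartheta$ that ignores their feature and is chosen to cancel the gap.

Randomizing to equalize rates is familiar from static post-processing [6]. Here it matters that all corrections fall on the same individuals, so that the rest of the population is never disturbed.

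## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Propagation of errors

**Lemma 4.1.** *Consider one group with Dobrushin coefficient at most $\tau$. Suppose the acceptance rates of $\pi$ satisfy $|q_h-q_h^*|\le\varepsilon$. Run rate tracking, possibly from a different initial law. Let $e_h$ be the total variation distance between the two laws of $s_h$, and $d_h$ the distance between the two laws of $(s_h,a_h)$. Then*
$$d_h\le\varepsilon+e_h+\frac{e_h}{1+e_h},\qquad e_{h+1}\le\tau d_h.$$

Restoring parity can thus nearly double a small error, while the dynamics multiplies it by at most $\tau$.

### 4.2 Main theorems

**Value of a tolerance.** Let $\omega=\omega(\tau,\varepsilon)$ be the positive root of
$$\omega^2+(1-2\tau)\,\omega=\varepsilon.$$

**Theorem 4.1.** *For all $\tau\in(0,1)$ and $\varepsilon\in(0,1]$,*
$$\frac{\omega}{80}\le W^{\mathit{DP}}(\tau,\varepsilon)\le20\,\omega,\qquad W^{\mathit{EqOpt}}(\tau,\varepsilon)\ge\frac3{64}.$$
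*Both lower bounds hold with $|\mathcal X|=2$. For DP, every environment with coefficient at most $\tau$ also satisfies $v_H(\varepsilon)-v_H(0)\le\varepsilon\sum_{j<H}(2\tau)^j$.*

As $\varepsilon\to0$, we have $\omega\sim\varepsilon/(1-2\tau)$ for $\tau<1/2$, $\omega=\sqrt\varepsilon$ for $\tau=1/2$, and $\omega\to2\tau-1$ for $\tau>1/2$. In the worst case, rate tracking is therefore an optimal memoryless repair up to a constant factor.

**Computability of the benchmark.**

**Theorem 4.2.** *For DP with Dobrushin coefficient at most $1/2$, the limit $v_\infty=\lim_H v_H(0)$ exists, does not depend on the initial laws, and satisfies*
$$|v_H(0)-v_\infty|\le\frac{6\ln(H+1)}H.$$
*For rational environments, $v_\infty$ is computable to any accuracy.*

**Theorem 4.3.** *Consider DP with any $\tau_0\in(1/2,1)$, or EqOpt with any $\tau_0\in(0,1)$, and let $p_\alpha=p_\beta=1/2$. There are fixed positive rational kernels with Dobrushin coefficient at most $\tau_0$, fixed rational rewards, and rationals $v^*$ and $\Delta>0$ with the following property. From an instance $I$ of a fixed undecidable problem, one can compute positive rational initial laws such that:*

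*(a) if $I$ is a yes-instance, then $\lim_H v_H(0)=v^*$;*

*(b) if $I$ is a no-instance, then $\limsup_H v_H(0)\le v^*-\Delta$;*

*(c) in both cases, $\liminf_H v_H(\varepsilon_H)\ge v^*$ whenever $\varepsilon_H=e^{-o(H)}$.*

By (a) and (b), no algorithm approximates the long-run exactly fair value within $\Delta/3$, whether it is defined by $\liminf$ or by $\limsup$.

By (b) and (c), there is a *single* environment in which every subexponentially small tolerance is worth a constant per step. With tolerance $k^{-1/3}$, the relaxed and ideal values stay apart unless $k$ is exponential in $H$, even when the model is known. For DP, Theorem 4.1 shows that an exponentially small tolerance also suffices.

**Corollary 4.1.** *With the kernels and rewards of Theorem 4.3 known and the initial laws unknown, estimating $v_H(0)$ within $\Delta/3$ with probability $2/3$ requires $e^{\Omega(H)}$ trajectories in the worst case.*

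**One bit of memory.** Call the features *sufficient* if, in each group, the conditional law of $y$ given $x$ is the same under $\mu_1^\vartheta$ and under every $p^\vartheta(\cdot|s,a)$.

**Theorem 4.4.** *For either notion, let $\pi$ be $\varepsilon$-fair with $0<\varepsilon\le q_{\min}$. There are lottery rates for which the cohort policy is exactly fair and loses at most $\varepsilon/q_{\min}$ at each step. If the features are sufficient, a memoryless policy achieves the same, and hence $v_H(\varepsilon)-v_H(0)\le\varepsilon/q_{\min}$.*

The FICO simulator of [4] has sufficient features. It therefore cannot display the instability that the general model allows.

## 5 A Four-State Example

All our lower bounds use the following construction.

**Settings.** Define the signed action $A=2a-1$ in group $\alpha$ and $A=1-2a$ in group $\beta$. Let $J=1$ for DP and $J=y$ for EqOpt. In each group, put $N=\mathbb E[JA]/2$ and $Q=\mathbb E[J]$. Then
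$$q^\alpha-q^\beta=N^\alpha/Q^\alpha+N^\beta/Q^\beta.\tag{1}$$

The feature is a sign $m\in\{+1,-1\}$, and a policy *obeys* if $A=m$. Fix $b,\sigma\ge0$ and $g\in[0,1]$. For EqOpt we always take $g=1/2$ and $\sigma=0$. Define a law $\nu_D$ on $(m,y)$ by

| | $y=1$ | $y=0$ |
|---|---|---|
| $m=+$ | $b$ | $\frac12-b-\sigma-gD$ |
| $m=-$ | $b+D$ | $\frac12-b+\sigma-(1-g)D$ |

Let $\chi=1$ if $s=(-,1)$ or $A\ne m$, and $\chi=0$ otherwise. The kernel is
$$p(\cdot|s,a)=\nu_{\tau(\chi-b)}.$$
Parameters will be chosen to make these probability distributions. Since $\mathrm{TV}(\nu_D,\nu_{D'})=|D-D'|$, the Dobrushin coefficient is $\tau$.

**Lemma 5.1.** *Suppose the state has law $\nu_D$ and $A$ is independent of $y$ given $m$. Put*
$$F=\mathbb P\big(A\ne m,\ s\ne(-,1)\big),\qquad K_D=\frac{\nu_D(-,0)}{\mathbb E[J\,\mathbb 1\{m=-\}]}.$$
*Then $\mathbb E\chi=b+D+F$, the next state has law $\nu_{\tau(D+F)}$, and*
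$$F\ge K_D\,(N+\sigma+gD)_+.\tag{2}$$
*An obedient policy has $F=0$ and $N=-\sigma-gD$.*

**Interpretation.** Take DP with $\sigma=0$ and $b$ small. Think of $D$ as the mass of individuals displaced by earlier disobedience. Under obedience they are rejected in $\alpha$ and accepted in $\beta$, so both groups push the gap in the same direction.

Closing the gap requires disobeying on a mass $gD$. The displaced individuals cannot be identified, so nearly all of this mass consists of others, who are displaced in turn. Thus $D$ is multiplied by about $\tau(1+g)$. For $\tau>1/2$ we may take $g$ close to $1/(2\tau)$, and the factor is then close to $\tau+1/2>1$.

## 6 Discussion

### 6.1 Multiple sensitive attributes

Rate tracking treats each group separately. The DP upper bounds in Theorem 4.1, and all of Theorem 4.2, therefore hold for any number of groups with the same constants.

### 6.2 Scope of the results

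The lower bounds are worst-case statements with rewards chosen for the purpose. The constant $\Delta$ depends on $\tau_0$ and is small. Theorem 4.2 makes no claim about running time. Theorem 4.4 compares a one-bit policy with memoryless policies, and we leave open whether the optimal long-run value among one-bit policies is computable.

## A Omitted proofs

We drop time and group indices when they are clear. All constructions use $p_\alpha=p_\beta=1/2$.

### A.1 Proof of Lemma 4.1

To get $e_{h+1}\le\tau d_h$, couple the two state–action pairs optimally, and then couple their transitions optimally.

For the other inequality, the case $\hat q=q^*$ gives $d=e$. By symmetry between the actions, assume $\hat q>q^*$. Put $t=1-q^*/\hat q$ and $\underline\mu=\min\{\mu,\tilde\mu\}$, which has mass $1-e$. Both state–action laws give mass at least $\underline\mu(s)(1-\pi(x))$ to $(s,0)$, and at least $(1-t)\underline\mu(s)\pi(x)$ to $(s,1)$. Hence
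$$d\le e+t\sum_s\underline\mu(s)\pi(x)\le e+t\min\{q,\hat q\}.$$
If $\hat q\le q$, then $t\hat q=\hat q-q^*\le\varepsilon$. Otherwise $\delta=\hat q-q\in(0,e]$, and
$$tq=\frac q{\hat q}(q-q^*)+\frac{q\delta}{q+\delta}\le\varepsilon+\frac e{1+e},$$
because $q\delta/(q+\delta)$ is nondecreasing in both arguments. ∎

### A.2 Proof of Lemma 5.1

The formula for $\mathbb E\chi$ is immediate. The next law follows because $\nu_D$ is affine in $D$.

Let $t_\pm=\mathbb P(A\ne m\mid m=\pm)$. For both notions, $\mathbb E[Jm]/2=-\sigma-gD$. Therefore
$$N=-\sigma-gD+t_-\,\mathbb E[J\mathbb 1\{m=-\}]-t_+\,\mathbb E[J\mathbb 1\{m=+\}].$$
Together with $F\ge t_-\nu_D(-,0)$, this gives (2). Setting $t_\pm=0$ gives the last claim. ∎

### A.3 Proof of Theorem 4.1

**Upper bound for DP.** Apply rate tracking to an optimal $\varepsilon$-fair policy. Each group loses at most $d_h$ at step $h$. With $d_0=0$, Lemma 4.1 gives $d_{h+1}\le\Psi(d_h)$, where
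$$\Psi(d)=\varepsilon+2\tau d-\frac{\tau^2d^2}{1+\tau d}$$
is increasing. Dropping the last term proves the finite-horizon bound.

For the uniform bound we may assume $20\omega\le1$. If $\tau<1/4$, then $d_h\le2\varepsilon\le4\omega$. If $\tau\ge1/4$, then $\tau^2/(1+\tau)\ge1/20$, so
$$\Psi(20\omega)-20\omega\le\varepsilon-20\big((1-2\tau)\omega+\omega^2\big)<0.$$
Induction gives $d_h\le20\omega$.

**Lower bound for DP.** In both groups, use Section 5 with
$$b=0,\qquad\sigma=\varepsilon/4,\qquad g=\min\{1,(\tfrac12-\sigma)/\tau\},$$
initial law $\nu_0$, and reward $1-\chi$. Both $\nu_0$ and $\nu_\tau$ are nonnegative. We restore positivity at the end. Obedience earns $1$ and has gap $\varepsilon/2$.

Take an exactly fair policy. Let $D_h=D_h^\alpha+D_h^\beta$, where both summands are nonnegative, and let $\ell_h=\sum_\vartheta\mathbb E\chi_h^\vartheta$. Then $\mathcal R_h=1-\ell_h/2$ and $D_{h+1}=\tau\ell_h$. We have $K_{D^\vartheta}\ge(1-2D)_+$, and $N^\alpha+N^\beta=0$ by (1). Summing (2) over the groups at step $h+1$ yields
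$$\ell_{h+1}\ge\tau\ell_h+(1-2\tau\ell_h)_+\big(\varepsilon/2+g\tau\ell_h\big).\tag{3}$$

Put $c=\min\{2\tau-1,\tau-\frac12\}$, so that $\tau+g\tau\ge1+c-\varepsilon/4$. Suppose first that $\ell_h\le\omega/10$. Since $\omega<2$, we have $\ell_h<1/5$, and (3) gives
$$\ell_{h+1}-\ell_h\ge\frac\varepsilon2-\frac54\varepsilon\ell_h+c\ell_h-2\ell_h^2\ge\frac\varepsilon4+c\ell_h-2\ell_h^2.$$

- If $\tau\le1/2$, then $\varepsilon=\omega^2+|c|\omega$, so $2\ell_h^2-c\ell_h\le\varepsilon/10$.
- If $\tau>1/2$, then $\omega=2c+\varepsilon/\omega$, so $2\ell_h^2\le\ell_h\omega/5\le c\ell_h+\varepsilon/50$.

In both cases $\ell_{h+1}\ge\ell_h+\varepsilon/8$.

Suppose next that $\ell_h>\omega/10$. Then (3) gives $\ell_{h+1}\ge\max\{\tau\ell_h,\varepsilon/2\}\ge\omega/40$. Here we used that $\varepsilon\ge\omega/2$ when $\tau<1/4$.

It follows that $\ell_h\ge\omega/40$ for all $h\ge2+2/\varepsilon$. Hence $\limsup_Hv_H(0)\le1-\omega/80$.

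Now fix $H$, and mix the initial laws and kernels with the uniform law, using a weight that tends to zero. This gives positive environments without increasing the Dobrushin coefficient. Obedience is eventually $\varepsilon$-fair, and its reward tends to $1$. Every limit point of exactly fair policies is exactly fair in the unperturbed environment. By compactness, the upper limit of the perturbed exact values is therefore at most $v_H(0)$. Taking the supremum over $H$ proves the bound.

**Lower bound for EqOpt.** Since $W$ is nondecreasing in $\tau$, assume $\tau\le1/4$. In both groups take $b=\tau/64$, initial law $\nu_{b\varepsilon}$, and reward $\mathbb 1\{A=m\}$. This environment is positive. Under obedience $D^\vartheta$ decreases, $N^\vartheta=-D^\vartheta/2$ and $Q^\vartheta=2b+D^\vartheta$. So obedience is $\varepsilon$-fair and earns $1$.

Under any policy, $0\le D^\vartheta\le\tau$. Hence $\nu_{D^\vartheta}(-,0)\ge1/4$ and $K_{D^\vartheta}\ge1/(4Q^\vartheta)$. Let $D_h$ and $F_h$ denote sums over the groups. For an exactly fair policy, (1) and (2) give
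$$F_h\ge\frac18\sum_\vartheta\frac{D_h^\vartheta}{2b+D_h^\vartheta}\ge\frac{D_h}{16b+8D_h}.$$
Since $D_{h+1}\ge\tau F_h$, we obtain $1/F_{h+1}\le8+1/(4F_h)$, with $1/F_1\le8+8/\varepsilon$. Thus $F_h\ge3/32-o(1)$, uniformly over exactly fair policies. The claim follows from $\mathcal R_h\le1-F_h/2$. ∎

### A.4 Proof of Theorem 4.2

Let $V_H(\boldsymbol\mu)$ be the optimal total reward of an exactly fair policy started from the pair of laws $\boldsymbol\mu$. Track the common rates of an optimal policy from another pair $\boldsymbol\mu'$. Lemma 4.1 with $\varepsilon=0$ gives
$$e_{h+1}\le\frac{e_h(2+e_h)}{2(1+e_h)}.$$
The right side is increasing in $e_h$. For $0<e_h\le1$, its reciprocal is $1/e_h+1/(2+e_h)\ge1/e_h+1/3$. Hence $e_h\le3/(h+2)$ and $d_h\le6/(h+2)$. It follows that
$$|V_H(\boldsymbol\mu)-V_H(\boldsymbol\mu')|\le6\ln(H+1).$$

Cut a long horizon into blocks of length $H$. Any exactly fair policy earns at most $Hv_H(0)+6\ln(H+1)$ in each block. Optimizing the blocks successively earns at least $Hv_H(0)-6\ln(H+1)$ in each. So the upper and lower limits of $v_{H'}(0)$, as $H'\to\infty$, both lie within $6\ln(H+1)/H$ of $v_H(0)$. Letting $H\to\infty$ shows that they agree and do not depend on the initial laws.

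Finally, $v_H(0)$ is the maximum of a rational polynomial over a compact set defined by rational polynomial constraints. It is computable to any accuracy by Tarski's decision procedure. ∎

### A.5 Proof of Theorem 4.3

A small auxiliary part of group $\alpha$ will evaluate a word chosen by the policy. A wrong word creates a tiny displacement, which the construction of Section 5 then amplifies.

#### Step 1: Encoding words by matrices

We use the following form of Post's correspondence problem. There are fixed word pairs $(U_1,V_1),\dots,(U_k,V_k)$ for which it is undecidable, given $I=(U_0,V_0)$ with $U_0\ne V_0$, whether
$$U_0U_{i_1}\cdots U_{i_j}=V_0V_{i_1}\cdots V_{i_j}\quad\text{for some }i_1,\dots,i_j\in[k].$$
This is the reduction in [8, §8.5] applied to a universal Turing machine. See also [7, Theorem 6]. The next lemma adapts standard encodings, whose history is given in [11]. Write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the $\ell_1$ norm or its operator norm.

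**Lemma A.1.** *There are fixed rational $n\times n$ matrices $G_\pm$, a vector $f\in\mathbb Q^n$, an integer $\Lambda\ge1$, and a computable map $I\mapsto\varphi_I\in\mathbb Z^n\setminus\{0\}$ with*
$$G_\pm\mathbf 1=0,\quad\mathbf 1^\top G_\pm=0,\quad\|G_\pm\|\le1,\quad\langle f,\mathbf 1\rangle=\langle\varphi_I,\mathbf 1\rangle=0,\quad\|f\|_\infty=\tfrac12.$$
*The output $\Lambda^j\langle f,G_{w_j}\cdots G_{w_1}\varphi_I\rangle$ of any word $w\in\{+,-\}^j$ is a nonnegative integer, and it is zero if $w$ contains no $+$. Moreover:*

*(i) For a yes-instance, some infinite word starts with $-$, is eventually all $+$, and has output zero on every prefix.*

*(ii) For a no-instance, every word containing $++$ has a prefix with output at least $1$.*

*Proof.* Read words as integers, using only nonzero digits in a large enough base. Appending $(U_i,V_i)$ is an integer affine map on the resulting pair of numbers $(P,P')$. It therefore acts by an integer matrix $T_i$ on the six monomials of degree at most two in $P,P'$. The quantity $(P-P')^2$ is a linear form in these monomials.

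Take blocks $0,\dots,k$ of six coordinates each, and one output coordinate. Start with the monomials of $I$ in block $0$. Define two integer matrices, both of which erase the previous output:

- $\hat G_-$ moves block $i$ to block $\min\{i+1,k\}$.
- $\hat G_+$ moves block $i\ge1$ to block $0$ through $T_i$, and moves block $0$ to the output through $(P-P')^2$.

Thus $i\in[k]$ minus signs followed by a plus append the $i$-th pair. The first $+$ read in block $0$ outputs $(P-P')^2$, and all other outputs vanish. Every word containing $++$ reaches this event, which proves (ii). Spelling a solution and then repeating $+$ proves (i).

To obtain the normalizations, replace each vector $v$ by $(v,-v)$, set
$$G_\pm=\frac1{2\Lambda}\begin{pmatrix}\hat G_\pm&-\hat G_\pm\\-\hat G_\pm&\hat G_\pm\end{pmatrix},\qquad\Lambda=\max_\pm\|\hat G_\pm\|,$$
and let $f$ take half the difference of the two output coordinates. ∎

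#### Step 2: Charging for deviations from a word

A policy need not spell a word, since it can randomize and treat coordinates separately. We now bound what it can gain by doing so.

Let $B=(G_++G_-)/2$, $C=(G_+-G_-)/2$, and $0<\lambda\le1/(8(n+1))$. Let $\psi_1$ be the positive multiple of $\varphi_I$ with norm $\lambda/2$. Put $u_{0,0}=-1$ and $z_1=-\lambda\mathbf 1+\psi_1$. Given controls $u_{h,0}\in[-1,1]$ and $u_h=(u_{h,1},\dots,u_{h,n})\in[-1,1]^n$, define
$$z_{h+1}=\lambda\big[u_{h,0}\mathbf 1+Bz_h+C(z_h\circ u_h)\big],\qquad c_h=n\lambda-\langle z_h,u_h\rangle+\lambda\langle f,z_h\rangle,\tag{4}$$
where $\circ$ is the coordinatewise product.

Round the controls to a word: $w_h=+1$ if $u_{h-1,0}>0$, and $w_h=-1$ otherwise. Define
$$\psi_h=z_h-\lambda u_{h-1,0}\mathbf 1,\qquad\bar\psi_1=\psi_1,\qquad\bar\psi_{h+1}=\lambda G_{w_h}\bar\psi_h.$$
Let $E_h=\|\psi_h-\bar\psi_h\|$ and $o_h=\langle f,\bar\psi_h\rangle\ge0$. We say that the controls *spell* $w$ if $u_{h,0}=w_{h+1}$ and $u_h=w_h\mathbf 1$ for all $h$.

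**Lemma A.2.** *For all controls, $E_1=0$, $E_h\le\lambda$, and*
$$c_h\ge E_{h+1}-E_h+\lambda o_h.$$
*Controls that spell a word have $E_h=0$, $\langle z_h,u_h\rangle=n\lambda$ and $c_h=\lambda o_h$.*

*Proof.* We have $\psi_{h+1}=\lambda[B\psi_h+C(z_h\circ u_h)]$, so each $\psi_h$ has coordinate sum zero. If $\|\psi_h\|\le\lambda/2$, then $\|\psi_{h+1}\|\le\lambda^2(n+1)\le\lambda/2$. The bound therefore holds for all $h$. It gives $\|\psi_h\|_\infty\le\lambda/4$, $\|z_h\|_\infty\le5\lambda/4$ and $E_h\le\lambda$.

Let $\delta=\|u_h-w_h\mathbf 1\|$. Considering the two possible signs of $w_hu_{h,i}$ shows that $1-u_{h-1,0}u_{h,i}\ge|u_{h,i}-w_h|/2$. Hence
$$n\lambda-\langle z_h,u_h\rangle=\lambda\sum_{i=1}^n(1-u_{h-1,0}u_{h,i})-\langle\psi_h,u_h-w_h\mathbf 1\rangle\ge\frac{\lambda\delta}4.$$
Also,
$$\psi_{h+1}=\lambda G_{w_h}\psi_h+\lambda C\big(z_h\circ(u_h-w_h\mathbf 1)\big),$$
so $E_{h+1}\le\lambda E_h+\lambda\delta/4$. Finally, $\langle f,z_h\rangle=\langle f,\psi_h\rangle\ge o_h-E_h/2$. Combining these three bounds gives $c_h\ge E_{h+1}-\frac32\lambda E_h+\lambda o_h$, which implies the claim.

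For controls that spell a word, $\delta=0$ and $u_{h-1,0}u_{h,i}=1$. The stated equalities follow. ∎

#### Step 3: The environment

**Parameters.** All parameters are rational, and $\sigma=0$.

- For DP, choose $\tau\in(1/2,\tau_0)$, $g\in[1/2,1/(2\tau))$ and $\theta\in(0,\tau)$ with $\tau+\theta g>1$. This is possible because $\tau+1/2>1$. Put $\gamma=1$.
- For EqOpt, choose $\tau\in(0,\tau_0)$, $g=1/2$, $\theta=2$ and $\gamma=1/2$.

We have $K_0=1-2b$ for DP and $K_0=(\frac12-b)/b$ for EqOpt. Choose $b>0$ so small that $b<\frac12-g\tau$ and $\tau K_0>\theta/\gamma^2$. Then $\nu_D$ is positive for $D\in(-b,\tau]$, and $\theta|J-y+b|<\tau$. Next choose $\bar D\in(0,b/4]$ with
$$\tau K_D\ge\theta/\gamma^2\quad\text{for }|D|\le\bar D.\tag{5}$$

Finally, choose $\eta\in(0,1/10]$ sufficiently small, and after it $\lambda$ sufficiently small. Every $O(\eta)$ below is uniform in $\lambda$, $h$, $I$ and the policy. Put
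$$\kappa=(1-\eta)(\tau+\theta g)>1,\qquad\xi=\frac{\eta\theta b}{2(n+1)},\qquad D_0=\begin{cases}0&\text{for DP},\\ \frac{\xi n\lambda}{\theta g(1-\eta)}&\text{for EqOpt},\end{cases}$$
$$\Phi_0=(\kappa-1)D_0+(1-\eta)\tau b+\eta\tau/2-\xi n\lambda=\tau b+O(\eta).$$

Features are pairs $(i,m)$ with a label $i\in\{*,0,1,\dots,n\}$ and a sign $m$.

**Group $\beta$.** The pair $(m,y)$ follows Section 5, starting from $\nu_0$. The label is uniform and drawn independently at each step. Lemma 5.1 applies, so $D_{h+1}^\beta\ge\tau D_h^\beta\ge0$.

**Group $\alpha$.** Set $z_0=f_0=0$ as zeroth coordinates. For $z\in(-1,1)^n$, define a law $\mu_{D,z}$ as follows.

- With probability $1-\eta$, the label is $*$ and $(m,y)\sim\nu_D$.
- With probability $\eta$, the feature $(i,m)$ is uniform on $\{0,\dots,n\}\times\{\pm1\}$, and $y=1$ with probability $b(1+mz_i)$.

The initial law is $\mu_{D_0,\,-\lambda\mathbf 1+\psi_1}$. It is the only object that depends on $I$.

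The kernel is $p^\alpha(\cdot|s,a)=\mu_{\Phi(s,a),Z(s,a)}$. Writing $Y=(y-b)/b$, and $B_i,C_i$ for the $i$-th columns of $B,C$, we set
$$\Phi=-\Phi_0+\begin{cases}\tau\chi,&i=*,\\ \frac\tau2+\frac\theta2(J-bY)A+\frac{\theta b\lambda}2f_i\,mY,&i\ne*,\end{cases}$$
$$Z=\frac{\lambda(n+1)}\eta\cdot\begin{cases}0,&i=*,\\ mA\,\mathbf 1,&i=0,\\ mY\,B_i+YA\,C_i,&i\ge1.\end{cases}$$
For small $\eta$ we have $0<\Phi_0<b$. For small $\lambda$ we have $\Phi+\Phi_0\in[0,\tau]$ and $\|Z\|_\infty<1$. The kernel is therefore positive, and its Dobrushin coefficient is at most $(1-\eta)\tau+\eta\le\tau_0$.

**Dynamics of $\alpha$.** Since $\mu_{D,z}$ is affine in $(D,z)$, the state law always has this form, and the next parameters are $(\mathbb E\Phi,\mathbb EZ)$. Given any policy, let $u_i=\mathbb E[mA\mid i]$. The action is independent of $y$ given the feature, so
$$\mathbb E[mY\mid i]=z_i,\qquad\mathbb E[YA\mid i]=z_iu_i.$$
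Hence the vectors $z_h$ follow (4).

Write $N^\alpha=(1-\eta)N_*+N_{\rm aux}$, where $N_{\rm aux}=\mathbb E[JA\,\mathbb 1\{i\ne*\}]/2$. Here $N_*$ and $F_*$ denote the quantities of Lemma 5.1 conditional on $i=*$. Taking the expectation of $\Phi$ gives
$$D_{h+1}^\alpha+\Phi_0=(1-\eta)\tau(b+D_h^\alpha+F_*)+\eta\tau/2+\theta N_{\rm aux}+\xi(c_h-n\lambda).\tag{6}$$

Put $\hat D_h=D_h^\alpha-D_0$. Since $\Phi+\Phi_0\ge0$ on the auxiliary labels, we have $D_{h+1}^\alpha\ge(1-\eta)\tau(b+D_h^\alpha)-\Phi_0$. As $\hat D_1=0$, it follows that
$$\hat D_{h+1}\ge\tau\hat D_h-O(\eta),\qquad\hat D_h\ge-O(\eta).\tag{7}$$
In particular, $D_h^\alpha\ge-\bar D$. If also $D_h^\alpha\le\bar D$, then (2) and (5) give $\tau F_*\ge\theta(N_*+gD_h^\alpha)$. Substituting this in (6) and using the definition of $\Phi_0$, we obtain
$$\hat D_{h+1}\ge\kappa\hat D_h+\theta N^\alpha+\xi c_h.\tag{8}$$

**Word policies.** Let $w$ be an infinite word starting with $-$. Its *word policy* obeys in group $\beta$ and on label $*$. On the other labels of $\alpha$, it plays $A=m\,u_{h,i}$ with controls that spell $w$.

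Under this policy $D_h^\beta=N^\beta=F_*=0$ and $N_*=-gD_h^\alpha$, so (8) holds with equality. Moreover, $N_{\rm aux}=0$ for DP and $N_{\rm aux}=\xi n\lambda/\theta$ for EqOpt. By the choice of $D_0$, in both cases
$$N^\alpha=-(1-\eta)g\hat D_h,\qquad\hat D_{h+1}=(1-\eta)\tau\hat D_h+\xi\lambda o_h.\tag{9}$$

**Rewards.** In $\alpha$, the reward is $0$ when $i=*$ and $(m,y)=(-,1)$. It is $(1+mA)/2$ when $i=0$, and $1$ otherwise. In $\beta$, it is $1-(1-\eta)\gamma\,\mathbb 1\{(m,y)=(-,1)\}$. With $v^*=1-(1-\eta)(b+D_0+\gamma b)/2$, every policy satisfies
$$\mathcal R_h=v^*-\frac{1-\eta}2\big(\hat D_h+\gamma D_h^\beta\big)-\frac{\eta\,(1-u_{h,0})}{4(n+1)}.\tag{10}$$

#### Step 4: Amplification under every fair policy

**Lemma A.3.** *Let $L_h=\hat D_h+\gamma D_h^\beta-\xi E_h$ and $\bar L=\tau\gamma\bar D/2$. Every exactly fair policy satisfies*
$$L_{h+1}\ge\min\{\kappa L_h+\xi\lambda o_h,\ \bar L\}.$$

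*Proof.* Suppose first that $\max\{D_h^\alpha,D_h^\beta\}>\bar D$. We have $D_{h+1}^\beta\ge\tau D_h^\beta\ge0$ and $\xi E_{h+1}=O(\eta)$. So (7) gives $L_{h+1}\ge\tau\gamma\bar D-O(\eta)\ge\bar L$.

Otherwise, both parameters lie in $[-\bar D,\bar D]$. The ratio $Q^\alpha/Q^\beta$ then lies in $[\gamma,1/\gamma]$. Indeed, it equals $1$ for DP. For EqOpt, $Q^\alpha=(1-\eta)(2b+D_h^\alpha)+\eta b$ and $Q^\beta=2b+D_h^\beta$ both lie in $[3b/2,9b/4]$.

Let $P=(N^\beta+gD_h^\beta)_+$. Exact fairness and (1) give
$$N^\alpha=-\frac{Q^\alpha}{Q^\beta}N^\beta\ge\gamma gD_h^\beta-\frac P\gamma.$$
By (2) and (5), $D_{h+1}^\beta\ge\tau D_h^\beta+\theta P/\gamma^2$. The terms in $P$ cancel in the following sum:
$$\theta N^\alpha+\gamma D_{h+1}^\beta\ge\gamma(\tau+\theta g)D_h^\beta\ge\kappa\gamma D_h^\beta.$$
Combining this with (8) and Lemma A.2,
$$L_{h+1}\ge\kappa(\hat D_h+\gamma D_h^\beta)-\xi E_h+\xi\lambda o_h\ge\kappa L_h+\xi\lambda o_h.\qquad∎$$

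Since $L_1=0$, every exactly fair policy has $L_h\ge0$ for all $h$. By (10), it also satisfies
$$\mathcal R_h\le v^*-\frac{L_h}4-\frac{\eta\,(1-u_{h,0})}{4(n+1)}\le v^*.\tag{11}$$

#### Step 5: Conclusion

*(a)* Use the word policy of the word in Lemma A.1(i). All $o_h$ vanish, so (9) gives $\hat D_h=N^\alpha=0$. The policy is exactly fair, and by (10) it earns $v^*$ at all but finitely many steps. Together with (11), this gives $v_H(0)\to v^*$.

*(b)* Fix a rational $t\in(0,1/5]$ with $\kappa^{1/4}(\lambda/\Lambda)^t>1$, and set
$$\Delta=\min\Big\{\frac{t\eta}{8(n+1)},\ \frac{\bar L}8\Big\}.$$
Neither number depends on $I$. Take any exactly fair policy, let $w$ be its rounded word, and put $T=\lfloor tH\rfloor$.

Suppose $w_1\cdots w_T$ contains no $++$. Then $u_{h,0}\le0$ at no fewer than $\lfloor(T-1)/2\rfloor$ steps. By (11), the average reward is at most $v^*-\Delta+O(1/H)$.

Otherwise, Lemma A.1(ii) gives some $j\le T+1$ with
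$$o_j\ge\frac{\lambda}{2\|\varphi_I\|}\,(\lambda/\Lambda)^{tH}.$$
For large $H$ and $h\ge H/2$ we have $h-j-1\ge H/4$. Lemma A.3 then gives $L_h\ge\min\{\bar L,\ \kappa^{H/4}\xi\lambda o_j\}$. By the choice of $t$, this minimum equals $\bar L$ once $H$ exceeds a threshold that does not depend on the policy. By (11), the average reward is at most $v^*-\bar L/8$.

*(c)* Use the word policy of $j\ge1$ minus signs followed by plus signs. Then $o_h=0$ for $h\le j$, and $o_h\le\lambda^h$ for all $h$. So (9) gives $0\le\hat D_h\le\lambda^j$. Since $Q^\alpha\ge b$, the gap is at most $\lambda^j/b$ at every step. By (10), the reward is at least $v^*-\lambda^j$ from step $j$ on. If $\varepsilon_H=e^{-o(H)}$, we can choose $j\to\infty$ with $j=o(H)$ and $\lambda^j/b\le\varepsilon_H$. ∎

### A.6 Proof of Corollary 4.1

Fix a yes-instance, so that $v_H(0)\to v^*$. Form a second environment by starting group $\beta$ from $\nu_\delta$, where $\delta=\kappa^{-H/4}$. Lemma A.3 and (11) still hold, now with $L_1=\gamma\delta$. For large $H$, we get $L_h\ge\bar L$ at all $h\ge H/2$. The second value is therefore at most $v^*-\Delta$.

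For large $H$, an estimator with the stated guarantee distinguishes the two environments with probability at least $2/3$. The environments differ only in one initial law, by total variation $\delta$. So $K$ trajectories, even under adaptively chosen policies, can be coupled to agree with probability at least $1-K\delta$. Hence $K\ge\kappa^{H/4}/3$. ∎

### A.7 Proof of Theorem 4.4

Individuals outside the cohort have the same laws as under $\pi$. The loss per step is therefore at most the cohort mass $\varepsilon/q_{\min}$.

We choose the lottery rates forward in time. At step $h$, let $w^\vartheta$ be the cohort's share of group $\vartheta$ for DP, or its share of the qualified members for EqOpt. This share depends only on earlier lottery rates, and it is at least $(\varepsilon/q_{\min})\,q_{\min}=\varepsilon$. The rate of the whole group is $(1-w^\vartheta)q^\vartheta+w^\vartheta l^\vartheta$, where $q^\vartheta$ is the rate under $\pi$.

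By symmetry, assume $q^\alpha\ge q^\beta$. Set $l^\alpha=(1-t)q^\alpha$ and $l^\beta=(1-t)q^\beta+t$. The gap becomes
$$q^\alpha-q^\beta-t\big[w^\alpha q^\alpha+w^\beta(1-q^\beta)\big].$$
The bracket is at least $\varepsilon$, and $0\le q^\alpha-q^\beta\le\varepsilon$. So some $t\in[0,1]$ makes the gap zero.

For sufficient features we use the argument of Derman and Strauch [5]. Under the cohort policy, $y_h$ is independent of the cohort bit and of $a_h$, given $x_h$. Define $\tilde\pi_h^\vartheta(x)=\mathbb P(a_h^\vartheta=1\mid x_h^\vartheta=x)$. By induction on $h$, this memoryless policy has the same law of $(s_h,a_h)$ as the cohort policy. It therefore has the same rates and rewards. ∎
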